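# On the Universality of GNNs Solving Second-Order Cone Programs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liang and Chen (2026) proved that message-passing graph neural networks (GNNs) approximate, in probability, the feasibility, boundedness, optimal value, attainability and least-norm solution of a second-order cone program (SOCP). Their proof combines a Weisfeiler–Lehman analysis, five measurability theorems, Lusin's theorem and an equivariant Stone–Weierstrass theorem. We give an elementary proof that uses none of these. One layer of their network can perform one gradient step on a regularized penalty function, and as a result *each of the five targets is an iterated limit of explicit GNNs at every instance*. Measurability and approximation in probability both follow from this formula. No constraint qualification is needed, and four real numbers per node suffice. The proof also covers infinite variable bounds and $p$-order cones.

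## 1 Introduction

A basic question in learning to optimize is whether a network architecture can represent the map from a problem to its answer. Li, Liang and Chen (2026), cited below as LLC, answered it for SOCPs. They introduced a graph encoding and a network, the SOCP-GNN, and proved a universal approximation theorem for it (their Theorem 2).

Their proof is indirect. It identifies the separating power of the networks with that of a Weisfeiler–Lehman (WL) test. It then averages feasible points over stable color classes to show that indistinguishable instances have the same answers. Each target is separately proved measurable and made continuous on a large compact set by Lusin's theorem. Finally, an equivariant Stone–Weierstrass theorem supplies a network.

We prove the same theorem by writing the networks down.

▷ **An explicit construction.** The steps of one SOCP-GNN layer carry out the chain rule for a penalty function, so the network can run gradient descent on that function.

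▷ **One formula for all targets.** Five rational readouts of this computation converge to the five targets at every instance, including infeasible and degenerate ones.

▷ **An elementary proof.** We use only basic convexity, compactness in $\mathbb R^n$, and the fact that a pointwise convergent sequence of Borel maps converges in probability to a Borel map.

The complete proof consists of the definitions in Section 4.3 and the arguments in Appendix A. Appendix B treats the extensions.

## 2 Related Work

**WL-based proofs.** The route through separation, measurability and density is due to Chen et al. (2022), for linear programs. It relies on a density theorem of Azizian and Lelarge (2020). It was extended to quadratic problems by Chen et al. (2024) and Wu et al. (2024), and to SOCPs by LLC. The proof of LLC is the only earlier proof of the SOCP theorem that we know.

**Algorithm unrolling.** Simulating a solver with a GNN is an established idea. The closest constructions to ours are those of Q. Li et al. (2024) and Yau et al. (2024). The former use constant-width GNNs to run a variant of gradient descent on a potential for packing and covering programs. The latter express gradient descent for semidefinite relaxations as message passing.

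B. Li et al. (2024) unroll a primal-dual method for linear programs, and they already point out that unrolling gives shorter expressivity proofs than WL analysis. Related simulations appear in Qian et al. (2024), Yang et al. (2024) and S. Chen et al. (2026). Qian and Morris (2026) follow the iterates of a solver to show that a higher-order color refinement is fine enough for least-norm solutions of semidefinite programs, assuming the optimum is attained.

**Penalties and regularization.** Our analytic tools are classical. They are quadratic penalties (Courant, 1943; Fiacco and McCormick, 1968), least-norm selection by regularization (Tikhonov and Arsenin, 1977), and smoothing of norms (see Beck and Teboulle, 2012). Lemmas 2–4 are standard in substance, and we prove them in full. Our contribution is to fit these tools into the SOCP-GNN and to deduce the whole universality theorem from pointwise limits.

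## 3 Problem Definition and Open Issues

An instance $G$ is a program

$$
\min_{x\in\mathbb R^n} e^\top x\quad\text{s.t.}\quad l\le x\le r,\quad Fx\le g,\quad \|A_ix+b_i\|\le c_i^\top x+d_i\quad(i\in[m]). \tag{1}
$$

The data are real, $A_i$ has $k_i\ge1$ rows, and $\|\cdot\|$ is the Euclidean norm. With all dimensions fixed, the instances form a Euclidean space $\mathcal G$. Write $X$ for the feasible set, which is closed and convex, and put $\omega^*=\inf_{x\in X}e^\top x$.

We never use boundedness of $X$. The unbounded and unattained cases, which arise with infinite bounds (Appendix B.1), are therefore treated along with the others.

**The issue.** The theorem allows an arbitrary distribution on $\mathcal G$, so no instance can be dismissed as nongeneric. For example, minimize $x_1$ over $[-1,1]^2$ subject to $\|x\|\le x_2$. This program has a segment of solutions and no Lagrange multiplier. Convergence theorems that assume a saddle point do not apply to it, nor to infeasible programs. We therefore use a purely primal method.

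## 4 Methodology

Sections 4.1 and 4.2 recall the model of LLC. Section 4.3 gives our construction.

### 4.1 Graph Representation

The graph has four node types.

| Set | Node | Represents | Feature |
|---|---|---|---|
| $V_1$ | $v_j$ | variable $j$ | $(e_j,l_j,r_j)$ |
| $V_2$ | $s_k$ | row $k$ of $Fx\le g$ | $g_k$ |
| $V_3$ | $o_{ia}$ | row $a$ of $A_ix+b_i$ | $b_{ia}$ |
| $V_4$ | $q_i$ | cone constraint $i$ | $d_i$ |

The edges $v_js_k$, $v_jo_{ia}$, $v_jq_i$ and $o_{ia}q_i$ have weights $F_{kj}$, $(A_i)_{aj}$, $c_{ij}$ and $1$, respectively. All other weights are zero.

### 4.2 Message Passing

An SOCP-GNN first embeds the feature of each node $z$ into a state vector $h_z$. To *update $z$ from a node set $V$* is to replace $h_z$ by a function of $h_z$ and $\sum_{z'\in V}w_{zz'}f(h_{z'})$, where $w$ denotes the edge weights. We say that $z'$ *sends* $f(h_{z'})$. A layer performs four steps in order:

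- **(M1)** Update $V_2$, $V_3$ and $V_4$ from $V_1$.
- **(M2)** Update $V_4$ from $V_3$.
- **(M3)** Update $V_3$ from $V_4$.
- **(M4)** Update $V_1$ from $V_2$, $V_3$ and $V_4$, using the three sums.

After the last layer, let $I_\nu=\sum_{z\in V_\nu}h_z$. The output is either a scalar $f_{\rm out}(I_1,\dots,I_4)$ or the vector with entries $f_{\rm out}(h_{v_j},I_1,\dots,I_4)$.

The embedding, message, update and readout functions are arbitrary continuous maps. They may depend on the layer, the step and the node types involved, but not on the individual node. In particular, every SOCP-GNN is continuous on $\mathcal G$.

### 4.3 Gradient Descent on a Penalty Function

Write $s_+=\max(s,0)$. For $\sigma\ge0$, define

$$
\begin{aligned}
P_\sigma(x)={}&\sum_j\big[(l_j-x_j)_+^2+(x_j-r_j)_+^2\big]+\sum_k\big((Fx)_k-g_k\big)_+^2\\
&+\sum_i\Big(\sqrt{\|A_ix+b_i\|^2+\sigma^2}-c_i^\top x-d_i\Big)_+^2 .
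\end{aligned}
$$

The function $P_0$ is continuous and nonnegative, with zero set $X$. For $\sigma>0$, the function $P_\sigma$ is convex and $C^1$. Indeed, the square root is the norm of the nonvanishing affine map $x\mapsto(A_ix+b_i,\sigma)$, and $s\mapsto s_+^2$ is convex, nondecreasing and $C^1$. Since $\|u\|\le\sqrt{\|u\|^2+\sigma^2}\le\|u\|+\sigma$,

$$
P_0\le P_\sigma\ \text{ on }\mathbb R^n,\qquad P_\sigma\le m\sigma^2\ \text{ on }X. \tag{2}
$$

For $\lambda,\rho>0$ and an integer $T\ge1$, put

$$
Q_\lambda(x)=e^\top x+\lambda\|x\|^2,\qquad E(x)=Q_\lambda(x)+\rho P_{1/\rho}(x),
$$

and take $T$ gradient steps of size $\eta=T^{-1/2}$:

$$
x^{(0)}=0,\qquad x^{(t+1)}=x^{(t)}-\eta\nabla E(x^{(t)}). \tag{3}
$$

Our networks read their answers from the three quantities

$$
\xi=x^{(T)},\qquad \omega=E(\xi),\qquad R=\omega^2+\|\xi\|^2 .
$$

## 5 Universality of SOCP-GNNs

### 5.1 Basic Definitions

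**Definition 5.1 (Targets and readouts).** The table lists the five targets of LLC (their Definitions 5.3 and B.1). We pair each with a readout depending on one more parameter $\kappa>0$.

| Target $\Phi$ | Value ($0$ in all other cases) | Readout $\mathcal N^\Phi_{\kappa,\lambda,\rho,T}$ |
|---|---|---|
| $\Phi_{\rm feas}$ | $1$ if $X\neq\emptyset$ | $1/(1+\kappa\omega_+^2)$ |
| $\Phi_{\rm bound}$ | $1$ if $\omega^*$ is finite | $1/(1+\kappa\omega^2)$ |
| $\Phi_{\rm opt}$ | $\omega^*$ if $\omega^*$ is finite | $\omega/(1+\kappa\omega^2)$ |
| $\Phi_{\rm attain}$ | $1$ if an optimal solution exists | $1/(1+\kappa R)$ |
| $\Phi_{\rm sol}$ | $x^*$ if an optimal solution exists | $\xi/(1+\kappa R)$ |

Here $x^*$ is the optimal solution of least Euclidean norm. It is unique because the optimal set is closed and convex.

LLC define the last four targets only on their natural domains. We have extended them by zero, and approximating the extensions also approximates them on those domains.

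### 5.2 The Targets as Limits of SOCP-GNNs

**Theorem 1.** *Each $\mathcal N^\Phi_{\kappa,\lambda,\rho,T}$ is an SOCP-GNN with states in $\mathbb R^4$. For every target $\Phi$ and every instance $G$,*

$$
\Phi(G)=\lim_{\kappa\downarrow0}\ \lim_{\lambda\downarrow0}\ \lim_{\rho\to\infty}\ \lim_{T\to\infty}\ \mathcal N^\Phi_{\kappa,\lambda,\rho,T}(G), \tag{4}
$$

*and all the inner limits exist and are finite.*

From the inside out, the limits minimize $E$, enforce the constraints, select the least-norm solution, and distinguish finite from infinite values. The proof is in Appendix A.

### 5.3 Universal Approximation

The main theorem of LLC follows, because approximability in probability is preserved by pointwise limits.

**Theorem 2.** *Let $\mathbb P$ be a Borel probability measure on $\mathcal G$, let $\Phi$ be one of the five targets, and let $\delta,\epsilon>0$. Then some SOCP-GNN $\mathcal N$ satisfies*

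$$
\mathbb P\{\|\mathcal N(G)-\Phi(G)\|>\delta\}<\epsilon. \tag{5}
$$

*One may take $\mathcal N=\mathcal N^\Phi_{\kappa,\lambda,\rho,T}$ for suitable values of the four parameters.*

## 6 Conclusions, Limitations, and Future Works

Universality of SOCP-GNNs follows from the chain rule and elementary limits. The resulting networks have constant state width, and all their message-passing layers except the last are identical.

Like the original proof, ours gives no bound on depth and says nothing about training. The width statement concerns node states, not the size of the perceptrons that would implement the update functions. We do not address the separate generalization bound of LLC. It would be useful to make (4) quantitative for well-conditioned families of instances.

## A Proof of Main Theorem

### A.1 One layer is one gradient step

**Lemma 1.** *Each readout in Definition 5.1 is an SOCP-GNN with $T+1$ layers and states in $\mathbb R^4$.*

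*Proof.* Put $y=Fx-g$, $u_i=A_ix+b_i$, $\tau_i=c_i^\top x+d_i$ and $S_i=\sum_a\varphi(u_{ia})$, where $\varphi(s)=s^2$. Then

$$
E(x)=\sum_j\alpha_j(x_j)+\sum_k\beta(y_k)+\sum_i\psi(S_i,\tau_i), \tag{6}
$$

with

$$
\begin{gathered}
\alpha_j(s)=e_js+\lambda s^2+\rho(l_j-s)_+^2+\rho(s-r_j)_+^2,\\
\beta(s)=\rho s_+^2,\qquad \psi(S,\tau)=\rho\big(\sqrt{S+\rho^{-2}}-\tau\big)_+^2 .
\end{gathered}
$$

Let $(\mu_i,\pi_i)=\nabla\psi(S_i,\tau_i)$. The chain rule gives

$$
\partial_jE(x)=\alpha_j'(x_j)+\sum_kF_{kj}\,\beta'(y_k)+\sum_{i,a}(A_i)_{aj}\,\mu_i\varphi'(u_{ia})+\sum_ic_{ij}\,\pi_i. \tag{7}
$$

Every node keeps its feature in its state. Node $v_j$ also holds $x_j$, initially $0$, and the other nodes use at most two working coordinates. A layer acts as follows.

- **(M1)** Each $v_j$ sends $x_j$. From the weighted sums and their own features, $s_k$, $o_{ia}$ and $q_i$ compute $y_k$, $u_{ia}$ and $\tau_i$.
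- **(M2)** Each $o_{ia}$ sends $\varphi(u_{ia})$. Node $q_i$ receives $S_i$ and stores $(\mu_i,\pi_i)$.
- **(M3)** Each $q_i$ sends $\mu_i$, which $o_{ia}$ stores next to $u_{ia}$.
- **(M4)** The nodes $s_k$, $o_{ia}$ and $q_i$ send $\beta'(y_k)$, $\mu_i\varphi'(u_{ia})$ and $\pi_i$. Node $v_j$ receives the three sums in (7) and replaces $x_j$ by $x_j-\eta\,\partial_jE(x)$.

After $T$ such layers the variable nodes hold $\xi$. In one more layer, run (M1) and (M2) so that $s_k$ stores $\beta(y_k)$ and $q_i$ stores $\psi(S_i,\tau_i)$. Let (M3) change nothing, and in (M4) give $v_j$ the state $(\xi_j,\xi_j^2,\alpha_j(\xi_j),0)$. By (6), $\omega$ and $\|\xi\|^2$ are now linear functions of $I_1,\dots,I_4$, so each readout has the required form.

All functions used are shared among nodes of the same type and are continuous. To define them on the whole space, evaluate $\psi$ and $\nabla\psi$ at $(S_+,\tau)$. ∎

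### A.2 Three elementary limits

Fix an instance. The function $E$ is $\lambda\|x\|^2$ plus a convex $C^1$ function, so it has a unique minimizer $x_{\lambda\rho}$. Put $\omega_{\lambda\rho}=E(x_{\lambda\rho})$. Likewise, if $X\ne\emptyset$, then $Q_\lambda$ has a unique minimizer $x_\lambda$ on $X$. Put $\omega_\lambda=Q_\lambda(x_\lambda)$.

**Lemma 2.** *As $T\to\infty$, we have $(\xi,\omega)\to(x_{\lambda\rho},\omega_{\lambda\rho})$.*

*Proof.* Write $z=x_{\lambda\rho}$, and let $M$ bound $\|\nabla E\|$ on the ball $B=\{x:\|x-z\|^2\le\|z\|^2+1\}$. The gradient of the convex function $E-\lambda\|\cdot\|^2$ is monotone and $\nabla E(z)=0$, so $\nabla E(x)^\top(x-z)\ge2\lambda\|x-z\|^2$. Hence, for $x\in B$,

$$
\|x-\eta\nabla E(x)-z\|^2\le(1-4\lambda\eta)\|x-z\|^2+\eta^2M^2 .
$$

For large $T$ we have $4\lambda\eta<1$ and $\eta M^2\le4\lambda$. Induction on $t$ then shows that the iterates (3) stay in $B$ and satisfy

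$$
\|x^{(t)}-z\|^2\le(1-4\lambda\eta)^t\|z\|^2+\frac{\eta M^2}{4\lambda}.
$$

At $t=T$ the right side is at most $\exp(-4\lambda\sqrt T)\|z\|^2+M^2/(4\lambda\sqrt T)$, which tends to $0$. Continuity of $E$ gives the claim for $\omega$. ∎

**Lemma 3.** *Fix $\lambda$ and let $\rho\to\infty$. If $X=\emptyset$, then $\omega_{\lambda\rho}\to+\infty$. Otherwise $(x_{\lambda\rho},\omega_{\lambda\rho})\to(x_\lambda,\omega_\lambda)$.*

*Proof.* By (2),

$$
Q_\lambda(x_{\lambda\rho})+\rho P_0(x_{\lambda\rho})\le\omega_{\lambda\rho}. \tag{8}
$$

Consider a sequence $\rho\to\infty$ along which $\omega_{\lambda\rho}$ is bounded above. Since $Q_\lambda$ is coercive and bounded below, (8) shows that $x_{\lambda\rho}$ is bounded and $P_0(x_{\lambda\rho})\to0$. Thus $x_{\lambda\rho}$ has cluster points, and they all lie in $X$. If $X=\emptyset$, no such sequence can exist, which proves the first claim.

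If $X\ne\emptyset$, then (2) gives

$$
Q_\lambda(x_{\lambda\rho})\le\omega_{\lambda\rho}\le E(x_\lambda)\le\omega_\lambda+m/\rho. \tag{9}
$$

So the preceding argument applies to every sequence $\rho\to\infty$. By (9), every cluster point minimizes $Q_\lambda$ on $X$, and hence equals $x_\lambda$. Therefore $x_{\lambda\rho}\to x_\lambda$, and (9) then gives $\omega_{\lambda\rho}\to\omega_\lambda$. ∎

**Lemma 4.** *Suppose $X\ne\emptyset$ and let $\lambda\downarrow0$. Then $\omega_\lambda\to\omega^*\in[-\infty,\infty)$. If an optimal solution exists, then $x_\lambda\to x^*$. Otherwise $\|x_\lambda\|\to\infty$.*

*Proof.* For every $x\in X$,

$$
\omega^*\le e^\top x_\lambda\le e^\top x_\lambda+\lambda\|x_\lambda\|^2=\omega_\lambda\le e^\top x+\lambda\|x\|^2. \tag{10}
$$

Letting $\lambda\downarrow0$ and then taking the infimum over $x$ shows that both $\omega_\lambda$ and $e^\top x_\lambda$ tend to $\omega^*$. Every cluster point of $x_\lambda$ is therefore optimal. If there is no optimal solution, there is no cluster point, so $\|x_\lambda\|\to\infty$.

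Otherwise, (10) with $x=x^*$ gives $\|x_\lambda\|\le\|x^*\|$. So $x_\lambda$ is bounded, and every cluster point is an optimal solution of norm at most $\|x^*\|$. The only such point is $x^*$. ∎

### A.3 Proofs of the theorems

*Proof of Theorem 1.* Lemma 1 gives the first assertion. The readouts are continuous in $(\xi,\omega)$, so by Lemma 2 the limit in $T$ evaluates them at $(x_{\lambda\rho},\omega_{\lambda\rho})$. Note that the last two readouts tend to $0$ whenever $R\to\infty$, since $\|\xi\|\le\sqrt R$.

Suppose $X=\emptyset$. By Lemma 3, $\omega_{\lambda\rho}\to+\infty$. All five readouts therefore tend to $0$ as $\rho\to\infty$, and all five targets equal $0$.

Suppose $X\ne\emptyset$. By Lemma 3, the limit in $\rho$ evaluates the readouts at $(x_\lambda,\omega_\lambda)$. Lemma 4 gives their limits as $\lambda\downarrow0$:

- The first tends to $1/(1+\kappa(\omega^*)_+^2)$, where $(\omega^*)_+$ is finite.
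- The second and third tend to $0$ if $\omega^*=-\infty$. Otherwise they tend to $1/(1+\kappa(\omega^*)^2)$ and $\omega^*/(1+\kappa(\omega^*)^2)$.
- The last two tend to $0$ if there is no optimal solution. Otherwise they tend to $1/(1+\kappa R^*)$ and $x^*/(1+\kappa R^*)$, where $R^*=(\omega^*)^2+\|x^*\|^2$.

In each case, letting $\kappa\downarrow0$ gives the target. ∎

*Proof of Theorem 2.* Call a map $\Psi$ on $\mathcal G$ *approximable* if it is Borel and, for all $\delta,\epsilon>0$, some network $\mathcal N=\mathcal N^\Phi_{\kappa,\lambda,\rho,T}$ satisfies $\mathbb P\{\|\mathcal N-\Psi\|>\delta\}<\epsilon$. These networks are continuous, so they are themselves approximable.

Suppose approximable maps $\Psi_k$ converge pointwise to $\Psi$. Then $\Psi$ is Borel and $\Psi_k\to\Psi$ in probability. Choose $k$, and then $\mathcal N$, such that

$$
\mathbb P\{\|\Psi_k-\Psi\|>\delta/2\}<\epsilon/2,\qquad \mathbb P\{\|\mathcal N-\Psi_k\|>\delta/2\}<\epsilon/2 .
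$$

The triangle inequality shows that $\Psi$ is approximable. Apply this to each of the four limits in (4), taken along sequences. It follows that $\Phi$ is approximable, which is (5). ∎

## B Extensions

This appendix recovers the variants considered by LLC. None of it is used in Appendix A.

### B.1 Infinite bounds

Allow $l_j=-\infty$ and $r_j=+\infty$, so that the corresponding penalty terms vanish. Only the storage of the bounds in Lemma 1 needs attention. Embed them as the real numbers $L_j=\exp(l_j)$ and $U_j=\exp(-r_j)$. Then

$$
(l_j-s)_+=\log\max\{1,L_j\exp(-s)\},\qquad (s-r_j)_+=\log\max\{1,U_j\exp(s)\}.
$$

Thus $\alpha_j$ and $\alpha_j'$ remain continuous functions of the state. The rest of the proof is unchanged.

### B.2 Extension to $p$-order cone programming

Replace the norm in the cone constraints of (1), and in $P_0$, by $\|\cdot\|_p$. The solution target remains the optimum of least Euclidean norm. LLC consider three situations.

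**Fixed $p\in[1,\infty]$.** With $\sigma=1/\rho$, replace the square root in $P_\sigma$ by $N(A_ix+b_i)$, where $N(u)=\gamma\big(\sum_a\varphi(u_a)\big)$ and

$$
\begin{aligned}
\varphi(s)&=(s^2+\sigma^2)^{p/2},&\gamma(S)&=S^{1/p}&&\text{if }p<\infty,\\
\varphi(s)&=2\cosh(s/\sigma),&\gamma(S)&=\sigma\log S&&\text{if }p=\infty .
\end{aligned}
$$

In the first case $N$ is the $p$-norm of a vector of positive smooth convex functions. In the second it is a log-sum-exp. In both cases it is smooth and convex, and

$$
\|u\|_p\le N(u)\le\|u\|_p+2k\sigma\qquad(u\in\mathbb R^k).
$$

Hence (2) and (9) hold with $4\sum_ik_i^2$ in place of $m$. Lemma 1 applies with this $\varphi$ and with $\psi(S,\tau)=\rho(\gamma(S)-\tau)_+^2$, using $\max\{S,\varphi(0)\}$ in place of $S_+$. Nothing else changes.

**Mixed orders.** Here the order $p_i$ of cone $i$ is a feature of the nodes $o_{ia}$, with $\infty$ encoded as $-1$. In (M2), let $o_{ia}$ send $(\varphi(u_{ia}),p_i,1)$. Then $q_i$ receives $(S_i,k_ip_i,k_i)$ and recovers $p_i$. All functions used are jointly continuous on the closed domains given by $k_i\ge1$ and $p_i\in\{-1\}\cup[1,\infty)$. A continuous map from a closed subset of a Euclidean space into $\mathbb R^d$ extends continuously to the whole space (Tietze), so the fixed-order proof applies.

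**A common order $p\in[1,\infty)$ given as a feature of the variable nodes.** Fix $\Phi,\kappa,\lambda,\rho,T$, and let $\mathcal N_p$ be the network for the fixed order $p$. On each instance, its output is continuous in $p$.

For an integer $J$, run the networks of orders $1,1+1/J,\dots,J$ in parallel state coordinates, and keep $(p,1)$ at each variable node. The readout recovers $p$ from the entries $(np,n)$ of $I_1$. It interpolates the parallel outputs linearly at $p$, with constant extension outside $[1,J]$. As $J\to\infty$, these SOCP-GNNs converge pointwise to $(G,p)\mapsto\mathcal N_p(G)$. This adds one innermost limit to (4), and the proof of Theorem 2 gives (5), now with wider states.

### B.3 Perceptron implementations

Every continuous map between Euclidean spaces is a locally uniform limit of ReLU perceptrons with one hidden layer (Leshno et al., 1993). Substitute such sequences for the finitely many functions of an SOCP-GNN on real-valued features. By induction over the steps, the states and outputs converge at every instance. This is one more pointwise limit, so (5) also holds for networks built from perceptrons.

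### B.4 The separation theorem as a consequence

The SOCP-WL test of LLC colors nodes by type and feature, and then follows (M1)–(M4) with collision-free hashes. A new color records the old color and the total edge weight to each color class of senders.

**Corollary (LLC, Theorem 1).** *Two instances that the SOCP-WL test does not distinguish have equal scalar targets, and their solution targets agree up to a permutation.*

*Proof.* Fix an SOCP-GNN. By induction over the steps, the state of a node is a function of its color, and this function is the same for both instances. Equal color multisets therefore give equal scalar outputs, and vector outputs that agree up to a permutation. There are finitely many permutations, so both relations are closed. They pass through the limits in (4). ∎
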